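\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{The Exact Worst Case and the Optimal Radius of Relative Entropy Joint Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brock, Zhang, Lavaei and Sojoudi robustify the joint chance constraint of optimal power flow over a relative entropy ball of radius $r$ built from $S$ samples, and give a guarantee with error term $\exp[-rS+o(S)]$. We obtain sharp finite-sample results for constraints that compare $m$ functions of the uncertainty with decision-dependent thresholds, as in DC power flow. No convexity is assumed. We find the exact worst-case probability that some feasible decision has violation probability above $\epsilon$, for every sample size and every number of discarded samples, whenever $m\epsilon\le1$ or $m=2$. For all $m$ and $\epsilon$, we bound this probability by $2e^{-rS}\sum_{j\le m}(rS/(1-\epsilon))^j/j!$. Finally, as $\epsilon\to0$ and $m+\log(1/\beta)\to\infty$, we prove that the optimal radius for confidence $1-\beta$ is asymptotic to $\chi^2_{2m,1-\beta}/(2S)$. The resulting sample size is optimal among all data-driven reformulations, including its leading constant.
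\end{abstract}

\section{Introduction}

A power network is dispatched before its renewable output is known, and many generator and line limits must then hold at once. Chance-constrained optimal power flow (CCOPF) asks that they hold jointly with probability at least $1-\epsilon$. The distribution of the forecast error is known only through $S$ samples, so the operator needs a statistical margin. Any excess in this margin raises the generation cost.

Brock \textit{et al.} \cite{brock}, following Van Parys \textit{et al.} \cite{vanparys}, set the margin by distributionally robust optimization (DRO) over a relative entropy ball of radius $r$. They show that this amounts to enforcing all but a certain number $q$ of the sampled constraints. Their Theorem 1 bounds the violation probability by $\epsilon+\exp[-rS+o(S)]$, and their Theorem 2 asserts that no rule with this guarantee is cheaper. The whole effect of the problem size lies in the unspecified term $o(S)$. These statements therefore do not say which radius a given network needs.

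Finite-sample results come from scenario optimization. For convex programs with $d$ variables and $q=0$, Campi and Garatti \cite{cg08} found the exact worst-case probability that the solution violates the chance constraint. For $q>0$, the standard bound \cite{cg11,cal10} is
\begin{equation}\label{eq:cg}
\binom{q+d-1}{q}\,\PP\big[\mathrm{Bin}(S,\epsilon)\le q+d-1\big].
\end{equation}
When $q\gg d$, its first factor uses up about $d\log(q/d)$ of the exponent $rS$. Romao \textit{et al.} \cite{romao} remove this factor for one prescribed removal scheme, which need not produce the DRO solution. Calafiore \cite{cal26} recently gave certificates for optimal discarding in terms of the size of a subsample that determines the solution. Bounds covering every feasible decision follow from discretization \cite{luedtke} or Vapnik--Chervonenkis theory \cite{lls}, at the price of logarithmic factors or unspecified constants.

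Two results from probability are also close to ours. Adler and Brown \cite{adler} used Gaussian comparison to show that the antidiagonal distribution is the worst case for the limiting bivariate empirical distribution function. The case $m=2$ of our first theorem is a finite-sample counterpart. Agrawal \cite{agrawal} proved a gamma-type bound for the empirical relative entropy on a finite alphabet. Our bounds have a similar shape, but depend on the number of constraints and allow any support.

We study constraints that impose decision-dependent thresholds on $m$ fixed functions of the uncertainty. Our contributions are the following.
\begin{itemize}
\item We identify the worst-case distribution for every $S$ and $q$ when $m\epsilon\le1$ or $m=2$. The resulting guarantee is attained with equality. It covers all feasible decisions at once, so it also applies to the output of a local or heuristic solver.
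\item For all $m$ and $\epsilon$, we replace the term $o(S)$ by a closed form and keep the exponent $r$.
\item For small $\epsilon$, we determine the least sample size over \textit{all} reformulations up to a factor $1+o(1)$, and show that relative entropy attains it. The competitors include Wasserstein and moment ambiguity sets, as well as randomized methods.
\end{itemize}
Table \ref{tab} compares the guarantees. The upper bounds adapt the shifting operation of extremal set theory \cite{frankl}. The lower bound uses Ramsey's theorem to make a method depend only on order, as in \cite{msm}, together with a classical identity for random walks.

\begin{table}[h]
\centering
\caption{Guarantees with discarded samples}\label{tab}
\begin{tabular}{l|l|l|l}
 & constraints & decisions covered & bound\\\hline
\cite{brock} & continuous & see Remark \ref{rem:need} & asymptotic\\
\cite{cg11,cal10} & convex & solutions violating the discarded samples & (\ref{eq:cg})\\
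\cite{romao} & convex & output of one removal scheme & tight for that scheme\\
this work & thresholds, possibly nonconvex & all feasible decisions & exact if $m\epsilon\le1$ or $m=2$
\end{tabular}
\end{table}

Section \ref{sec:dro} states the results, Section \ref{sec:opf} applies them to CCOPF, and Section \ref{sec:demo} works through two examples. Section \ref{sec:end} concludes. The proofs are in the appendix.

{\bf Notation:} We write $[m]=\{1,\dots,m\}$ and $e_i$ for the $i$-th unit vector. The relative entropy is $I(\cdot,\cdot)$, and
\[
\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad \phi(\tau)=1-\tau+\tau\log\tau .
\]
The variable $\Gamma_m$ is a sum of $m$ independent standard exponentials. Its upper $\beta$-quantile is $\gamma_{m,\beta}=\chi^2_{2m,1-\beta}/2$. We write $W\preceq W'$ if $\PP[W>w]\le\PP[W'>w]$ for all $w$.

\section{Sharp Guarantees for the Distributionally Robust Approach}\label{sec:dro}

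We minimize a cost $g(X)$ over $X\in\R^d$ subject to the joint chance constraint
\[
V(X):=\PP_0[h(X,\xi)\not\le0]\le\epsilon ,
\]
where $h$ is vector-valued and $\epsilon\in(0,1)$. Any deterministic constraints may be added. The distribution $\PP_0$ on $\R^n$ is unknown. We observe independent samples $\xi^1,\dots,\xi^S$ from it, with empirical distribution $\hat\PP_S$.

\begin{assumption}\label{as}
There are Borel functions $\eta_1,\dots,\eta_m:\R^n\to\R$, called scores, and arbitrary functions $a_1,\dots,a_m:\R^d\to[-\infty,\infty]$ such that
\[
h(X,\xi)\le0\iff \eta_i(\xi)\le a_i(X)\quad\text{for all }i\in[m].
\]
\end{assumption}

The simplest instance is $h(X,\xi)=\xi-X$ with $\xi\in[0,1]^m$. We call it the \textit{model problem}.

Let $\F_q$ be the set of decisions that violate the constraints of at most $q$ samples. For $0<r<-\log(1-\epsilon)$, let $\alpha\in(0,\epsilon)$ solve $\kl(\alpha,\epsilon)=r$. The reformulation of \cite{brock} then reads
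\begin{equation}\label{eq:dro}
\sup_{\PP':\,I(\hat\PP_S,\PP')\le r}\PP'[h(X,\xi)\not\le0]\le\epsilon\iff X\in\F_{\lfloor\alpha S\rfloor}.
\end{equation}
Indeed, let $A$ be the violation set of $X$. If $\hat\PP_S(A)\le\alpha$ and $\PP'(A)>\epsilon$, then $I(\hat\PP_S,\PP')\ge\kl(\hat\PP_S(A),\PP'(A))>r$. If $\hat\PP_S(A)>\alpha$, reweighting the samples in $A$ gives a distribution in the ball with $\PP'(A)>\epsilon$.

The quantity to be controlled is the \textit{failure probability}
\[
\beta_q(\epsilon):=\PP\big[\text{some }X\in\F_q\text{ has }V(X)>\epsilon\big],
\]
read as an outer probability if necessary. Any measurable choice $\hat X\in\F_q$ satisfies $\PP[h(\hat X,\xi)\le0]\ge1-\epsilon-\beta_q(\epsilon)$ for a fresh $\xi$. Thus $\beta_q(\epsilon)$ takes the place of $\exp[-rS+o(S)]$ in \cite[Thm.~1]{brock}.

To describe the worst case, draw $S$ independent uniform points in $[0,1]$, with order statistics $U_{(1)}\le\dots\le U_{(S)}$. Cut $[0,1]$ into $m$ equal segments. Let $U_{i,j}$ be the distance from the left end of segment $i$ to its $j$-th point, or $1/m$ if it has fewer than $j$ points. Define
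\[
T_m=\max_{q_1+\dots+q_m=q}\ \sum_{i=1}^mU_{i,q_i+1},\qquad
T'=1-\min_{0\le j\le q}\big(U_{(S-q+j)}-U_{(j+1)}\big),
\]
where the $q_i$ are nonnegative integers.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{as} hold, and let $0\le q<S$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\epsilon\le1$, then $\beta_q(\epsilon)\le\PP[T_m>\epsilon]$ for every $\PP_0$. Equality holds in the model problem for $\xi=Ue_J$, where $U\in[0,1]$ and $J\in[m]$ are independent and uniform.
\item[(b)] If $m=2$, then $\beta_q(\epsilon)\le\PP[T'>\epsilon]$ for every $\PP_0$. Equality holds in the model problem for $\xi=(U,1-U)$.
\end{enumerate}
\end{theorem}

Both bounds depend only on $(S,q,m,\epsilon)$. The next theorem gives closed forms with no restriction on $m\epsilon$.

\begin{theorem}\label{thm:closed}
Let Assumption \ref{as} hold, and let $0<\alpha<\epsilon<1$, $r=\kl(\alpha,\epsilon)$ and $q=\lfloor\alpha S\rfloor$. For every $S$ and every $\PP_0$,
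\begin{align}
\beta_q(\epsilon)&\le2e^{-rS}\sum_{j=0}^m\frac1{j!}\Big(\frac{rS}{1-\epsilon}\Big)^j,\label{eq:b1}\\
\beta_q(\epsilon)&\le2\,\PP\big[\Gamma_m\ge S\epsilon\,\phi(\alpha/\epsilon)\big]\le2\,\PP\big[\Gamma_m\ge(1-\epsilon)rS\big].\label{eq:b2}
\end{align}
\end{theorem}

We next ask whether another method can give the same protection and the same cost with less data.

\begin{definition}
A \textit{reformulation} of the model problem maps $S$ samples and an independent random seed to a closed set $\F\subseteq\R^m$, with each event $\{X\in\F\}$ measurable.
\begin{itemize}
\item It is \textit{$(\epsilon,\beta)$-safe} if, for every $\PP_0$, the probability that some $X\in\F$ has $V(X)>\epsilon$ is at most $\beta$.
\item It is \textit{$\alpha$-efficient} if $\PP[\inf_{\F}g\le g(X)]\ge1/2$ for every $\PP_0$, every convex $g:\R^m\to\R$ and every $X$ with $V(X)\le\alpha$.
\end{itemize}
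Let $S^*(m,\alpha,\epsilon,\beta)$ be the least $S$ for which some reformulation has both properties.
\end{definition}

Efficiency compares the median cost with the cost of an operator who knows $\PP_0$ and works at the stricter level $\alpha$.

\begin{theorem}\label{thm:opt}
Fix $\tau\in(0,1)$ and let $\alpha=\tau\epsilon$. Along any sequence with $\epsilon\to0$, $0<\beta\le1/4$ and $m+\log(1/\beta)\to\infty$,
\[
S^*(m,\alpha,\epsilon,\beta)=(1+o(1))\,\frac{\gamma_{m,\beta}}{\kl(\alpha,\epsilon)} .
\]
Up to a factor $1+o(1)$, this sample size is attained by (\ref{eq:dro}) with a radius $r=(1+o(1))\gamma_{m,\beta}/S$.
\end{theorem}

The theorem allows $m\epsilon\to\infty$. At a fixed confidence and for large $m$, it says that the critical radius is $m/S$.

\begin{remark}\label{rem:need}
Continuity alone, as assumed in \cite{brock}, gives no guarantee for data-dependent feasible decisions. Take $h(X,\xi)=\sin(X\xi)$ with $\xi$ uniform on $[0,1]$. The samples are almost surely linearly independent over the rationals. By Kronecker's theorem, some $X>0$ satisfies all the sampled constraints. Yet $V(X)\ge1/2$ for every $X>0$.
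\end{remark}

\begin{remark}
We state optimality in minimax form because the almost sure dominance in \cite[Thm.~2]{brock} cannot be kept as written. Take the model problem with $m=1$ and $g(X)=X$, and fix $\alpha<\alpha_1<\alpha_2<\epsilon$. The average of the empirical quantile function over $[1-\alpha_2,1-\alpha_1]$ is continuous in $\hat\PP_S$. A fresh sample exceeds it with probability at most $1-(1-\alpha_2)S/(S+1)$, which is below $\epsilon$ for large $S$. For uniform $\PP_0$ and large $S$, it is almost surely cheaper than the DRO solution.
\end{remark}

Theorems \ref{thm:exact} and \ref{thm:closed} rest on one combinatorial comparison. Let $C_1,\dots,C_m$ be lists, each consisting of at least $K$ distinct points of $[H]$. Let $\U(C_1,\dots,C_m)$ be the family of sets of at most $K$ points obtained as a union of one prefix, possibly empty, from each list. Only the first $K$ entries of each list matter. Let $(Z_1,\dots,Z_H)$ be exchangeable nonnegative integer random variables, and let $\psi(j,z)$ be nonincreasing in $z$. For a family $\mathcal A$ of subsets of $[H]$, put
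\[
\Psi(\mathcal A)=\max_{A\in\mathcal A}\psi\Big(|A|,\sum_{c\in A}Z_c\Big).
\]

\begin{lemma}\label{lem:cmp}
(a) If $mK\le H$, then $\Psi(\U(C_1,\dots,C_m))\preceq\Psi(\U(D_1,\dots,D_m))$ for any pairwise disjoint lists $D_1,\dots,D_m$ of length $K$.

(b) If $C_1,C_2$ are permutations of $[H]$ and $\bar C_1$ is the reversal of $C_1$, then $\Psi(\U(C_1,C_2))\preceq\Psi(\U(C_1,\bar C_1))$.
\end{lemma}

To use the results, an operator fixes $\epsilon$ and $\beta$ and sets $r=\gamma_{m,\beta/2}/((1-\epsilon)S)$. Provided that $r<-\log(1-\epsilon)$, bound (\ref{eq:b2}) certifies all decisions satisfying (\ref{eq:dro}) with confidence $1-\beta$.

\section{Application to Chance-constrained Optimal Power Flow}\label{sec:opf}

In the DC model of \cite{brock}, a forecast error $\xi$ changes the output of generator $k$ by $-\Omega_k\mathbf 1^T\xi$ and the line flows by $\Phi(\mathrm{Id}-\Omega\mathbf 1^T)\xi$. Here $\Omega$ holds the fixed participation factors and $\Phi$ the power transfer distribution factors. All generator limits are thresholds on the two scores $\pm\mathbf 1^T\xi$, and each monitored line adds two scores. With $L$ monitored lines, Assumption \ref{as} holds with $m=2L+2$, however many generators there are.

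In the AC model of \cite{brock}, the nominal state $\mathbf w$ obeys the nonlinear power flow equations. The uncertain limits are linearized as $\mathbf w_{\mathcal{CC}}+(\mathbf J+\mathbf A)\xi\le\mathbf b$. Suppose that the Jacobian $\mathbf J$ is evaluated at the deterministic dispatch, or at a dispatch computed from separate data. Then the entries of $(\mathbf J+\mathbf A)\xi$ are scores, and Theorems \ref{thm:exact} and \ref{thm:closed} apply to the linearized limits. They require neither an exact convex relaxation nor a global solution. They do not cover a Jacobian that is updated from the same samples.

\section{Demonstration on Two Examples}\label{sec:demo}

The numbers below are evaluations of the formulas and involve no simulation.

\subsection{The 14-bus tutorial}
The tutorial in \cite[Sec.~IV-A]{brock} has $S=100$ and inactive line limits, so $m=2$. To reach an average satisfaction rate of $90\%$, it enforces $98$ samples.

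Integrating Theorem \ref{thm:exact}(b) over $\epsilon$ gives $\E V(\hat X)\le\E T'$ for every $\hat X\in\F_q$, with equality in the worst case. Suppose that $2(q+1)\le S+1$. Write the uniform spacings as standard exponentials divided by their sum, which is independent of the spacings. This gives
\[
(S+1)\E T'=q+2+\E\max_{0\le j\le q}R_j,
\]
where $R$ is a random walk whose steps are differences of two independent standard exponentials. We have $\E R_j^+=j\binom{2j}{j}4^{-j}$, and $\E\max_{j\le q}R_j=\sum_{j=1}^q\E R_j^+/j$ by \cite{spitzer}. Hence
\[
\E T'=\frac{q+1+(2q+1)\binom{2q}{q}4^{-q}}{S+1}.
\]
For $S=100$, this is $0.0983$ at $q=6$ and $0.1103$ at $q=7$. Enforcing $94$ samples therefore suffices. No smaller number works for all feasible decisions of all problems with two scores.

\subsection{A problem with 100 scores}
Take the model problem with $m=d=100$, $\epsilon=0.05$ and $\alpha=0.04$. At $S=135{,}000$ we have $S\epsilon\phi(0.8)>145$. Then (\ref{eq:b2}) and the Chernoff bound $\PP[\Gamma_m\ge um]\le e^{-m(u-1-\log u)}$, valid for $u\ge1$, give a failure probability below $10^{-3}$.

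By comparison, (\ref{eq:cg}) still exceeds one at $S=500{,}000$. Its first factor is at least $20000^{99}/99!>e^{621}$, and its second is at least $e^{-S\,\kl(\alpha,\epsilon)}/(S+1)>e^{-577}$.

\section{Conclusion}\label{sec:end}

For threshold constraints, the relative entropy reformulation has an explicit finite-sample guarantee, which is exact when $m\epsilon\le1$ or $m=2$. For small $\epsilon$, its radius is calibrated by a chi-squared law with two degrees of freedom per score, and no safe reformulation matches its cost with asymptotically fewer samples.

We have not determined the exact worst case when $m\ge3$ and $m\epsilon>1$. Also, Theorem \ref{thm:opt} concerns methods that certify a whole feasible set. It does not settle the best constant for a method that knows the cost in advance and certifies only its own output.

\begin{thebibliography}{99}
\bibitem{brock} E. Brock, H. Zhang, J. Lavaei, and S. Sojoudi, ``Distributionally robust joint chance-constrained optimal power flow using relative entropy,'' arXiv:2501.03543, 2025.
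\bibitem{vanparys} B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, ``From data to decisions: Distributionally robust optimization is optimal,'' \emph{Management Science}, vol. 67, 2021.
\bibitem{cg08} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{cg11} M. C. Campi and S. Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol. 148, 2011.
\bibitem{cal10} G. C. Calafiore, ``Random convex programs,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\bibitem{romao} L. Romao, A. Papachristodoulou, and K. Margellos, ``On the exact feasibility of convex scenario programs with discarded constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{cal26} G. C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.
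\bibitem{luedtke} J. Luedtke and S. Ahmed, ``A sample approximation approach for optimization with probabilistic constraints,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{lls} Y. Li, P. M. Long, and A. Srinivasan, ``Improved bounds on the sample complexity of learning,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.
\bibitem{adler} R. J. Adler and L. D. Brown, ``Tail behaviour for suprema of empirical processes,'' \emph{Ann. Probab.}, vol. 14, 1986.
\bibitem{agrawal} R. Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{frankl} P. Frankl, ``The shifting technique in extremal set theory,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1987.
\bibitem{msm} S. Moran, M. Snir, and U. Manber, ``Applications of Ramsey's theorem to decision tree complexity,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{spitzer} F. Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 82, 1956.
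\bibitem{choi} K. P. Choi, ``On the medians of gamma distributions and an equation of Ramanujan,'' \emph{Proc. Amer. Math. Soc.}, vol. 121, 1994.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{kaas} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol. 34, 1980.
\end{thebibliography}

\appendix[Proofs for Section \ref{sec:dro}]

\subsection{Proof of Lemma \ref{lem:cmp}}

For distinct points $f$ and $c$, the \textit{shift} $f\to c$ replaces $f$ by $c$ in every set that contains $f$ but not $c$. It leaves all other sets unchanged. We first show that if $\mathcal A'$ is the image of $\mathcal A$ under a shift, then
\begin{equation}\label{eq:shift}
\Psi(\mathcal A')\preceq\Psi(\mathcal A).
\end{equation}
Condition on all variables other than $Z_c,Z_f$, and on $v=\min(Z_c,Z_f)$ and $w=\max(Z_c,Z_f)$. By exchangeability, the two assignments of $v,w$ to $Z_c,Z_f$ are equally likely.

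The sets of $\mathcal A$ containing both or neither of $c,f$ contribute a constant $F_0$ to the maximum. Those containing only $c$ contribute $F_c(Z_c)$, and those containing only $f$ contribute $F_f(Z_f)$. The functions $F_c,F_f$ are nonincreasing, and an empty maximum is $-\infty$. The two equally likely values are
\begin{align*}
\text{for }\Psi(\mathcal A):&\quad\max\{F_0,F_c(v),F_f(w)\},\quad\max\{F_0,F_c(w),F_f(v)\};\\
\text{for }\Psi(\mathcal A'):&\quad\max\{F_0,F_c(v),F_f(v)\},\quad\max\{F_0,F_c(w),F_f(w)\}.
\end{align*}
The two rows have the same larger value. The last value in the second row is at most both values in the first. This proves (\ref{eq:shift}).

\textit{Part (a).} Truncate all lists to length $K$ and write $C_1=(c_1,\dots,c_K)$. For $0\le j\le K$, let
\[
C^{(j)}=(c_1,\dots,c_j,f_1,\dots,f_{K-j}),\qquad \U_j=\U(C^{(j)},C_2,\dots,C_m),
\]
where the $f_l$ are distinct points outside $C_2,\dots,C_m$ and $\{c_1,\dots,c_j\}$. Such points exist because $mK\le H$. By exchangeability, the law of $\Psi(\U_j)$ does not depend on their choice.

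We claim that $\Psi(\U_{j+1})\preceq\Psi(\U_j)$. Put $c=c_{j+1}$. If $c$ lies in none of $C_2,\dots,C_m$, then $C^{(j+1)}$ is an admissible choice of $C^{(j)}$, and the two laws agree.

Otherwise $c$ differs from every $f_l$, and we may take $C^{(j+1)}=(c_1,\dots,c_j,c,f_1,\dots,f_{K-j-1})$. Apply to $\U_j$ the shifts
\[
f_1\to c,\quad f_2\to f_1,\quad\dots,\quad f_{K-j}\to f_{K-j-1},
\]
in this order. By (\ref{eq:shift}), it suffices to show that the image contains every $A\in\U_{j+1}$. Write $A=B\cup P$, where $P$ is a prefix of $C^{(j+1)}$ and $B$ is a union of prefixes of the other lists. If $|P|\le j$, then $A\in\U_j$ and no shift changes it. Otherwise $P=\{c_1,\dots,c_j,c,f_1,\dots,f_l\}$ for some $l\ge0$, and there are two cases.
\begin{itemize}
\item If $c\in B$, then again $A\in\U_j$ and no shift changes it.
\item If $c\notin B$, then $B\cup\{c_1,\dots,c_j,f_1,\dots,f_{l+1}\}$ has the same size as $A$. It belongs to $\U_j$, and the shifts carry it to $A$.
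\end{itemize}
This proves the claim, and hence $\Psi(\U_K)\preceq\Psi(\U_0)$. In other words, replacing $C_1$ by a list disjoint from the others can only increase $\Psi$ in distribution. Repeating the step for $C_2,\dots,C_m$ makes all lists disjoint. By exchangeability, all disjoint systems give the same law.

\textit{Part (b).} If $C_2\ne\bar C_1$, then $C_2$ has consecutive entries $c,f$ such that $c$ also precedes $f$ in $C_1$. Swap them to obtain $C_2'$. The shift $f\to c$ fixes every set $A=P_1\cup P_2$ in $\U(C_1,C_2)$, where $P_i$ is a prefix of $C_i$.

Such a set also lies in $\U(C_1,C_2')$, except possibly when $P_2$ ends at $c$ and $c\notin P_1$. In that case $f\notin A$, and $(A\setminus\{c\})\cup\{f\}$ lies in $\U(C_1,C_2')$ and is shifted to $A$. Thus (\ref{eq:shift}) gives $\Psi(\U(C_1,C_2))\preceq\Psi(\U(C_1,C_2'))$. Each swap adds one inversion relative to $C_1$, so finitely many swaps lead to $\bar C_1$. \qed

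\subsection{Proof of Theorem \ref{thm:exact}}

We first reduce to a finite space. For an integer $H$, put $K=\lfloor\epsilon H\rfloor$ and draw $S$ uniform samples from $[H]$. Let $p_H$ be the maximum, over permutations $C_1,\dots,C_m$ of $[H]$, of the probability that some $K$-point set in $\U(C_1,\dots,C_m)$ contains at most $q$ samples. We show that, for all $m$ and $\epsilon$,
\begin{equation}\label{eq:red}
\beta_q(\epsilon)\le\liminf_{H\to\infty}p_H .
\end{equation}

Every violation set has the form $A_a=\bigcup_i\{\eta_i>a_i\}$. If $a'$ decreases to $a$, then $A_{a'}$ increases to $A_a$. Failure therefore implies that some $A_a$ with $a\in(\mathbb Q\cup\{\infty\})^m$ and $\PP_0(A_a)>\epsilon$ contains at most $q$ samples. By monotone convergence, it suffices to treat a finite collection of such vectors $a$.

The corresponding sets $\{\eta_i>a_i\}$ generate a finite partition. Approximate the cell probabilities by multiples of $1/H$ that sum to one, and split the cells into $H$ equally likely points. The probability that a set in our fixed collection contains at most $q$ samples is continuous in the cell probabilities.

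For each $i$, the sets $\{\eta_i>a_i\}$ are nested, so they are prefixes of a permutation $C_i$. For large $H$, each $A_a$ in the collection has more than $\epsilon H$ points. Shortening its prefixes one entry at a time produces a subset in $\U(C_1,\dots,C_m)$ with exactly $K$ points. This proves (\ref{eq:red}).

Now apply Lemma \ref{lem:cmp} to the multinomial sample counts, with $\psi(j,z)=\mathbf 1\{j=K,\ z\le q\}$.

In case (a) we have $mK\le H$, so we may pass to disjoint lists. Represent list $i$ by the first $K$ intervals of length $1/H$ in segment $i$ of $[0,1]$. If a union of prefixes with total length $K/H$ contains at most $q$ samples, then $T_m\ge K/H$. Hence $p_H\le\PP[T_m\ge K/H]$.

In case (b) we may pass to two opposite orders. The $K$-point sets are then complements of intervals, so $p_H\le\PP[T'\ge K/H]$.

Neither $T_m$ nor $T'$ has an atom in $(0,1)$. Indeed, given the segment counts, each sum defining $T_m$ either has a density or equals one. Each difference defining $T'$ either has a density or equals zero. Both inequalities now follow from (\ref{eq:red}).

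It remains to check equality. For $\xi=Ue_J$, a decision in $\F_q$ is almost surely nonnegative, since a negative coordinate violates every sample. If it violates at most $q_i$ samples on axis $i$, the largest probability it can cut off that axis is $U_{i,q_i+1}$, once the axis is reversed and rescaled to length $1/m$. Thus $\max_{\F_q}V$ has the law of $T_m$. For $\xi=(U,1-U)$, the decision $X$ accepts exactly the values $U\in[1-X_2,X_1]$, so $\max_{\F_q}V=T'$. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

The bounds are continuous in $\epsilon$ for fixed $\alpha$. By (\ref{eq:red}), we may therefore work with uniform samples from $[H]$ and assume that $\epsilon=K/H>\alpha$.

Fix the permutations and draw an infinite sequence of samples. Let $L_j$ be the least number of the first $j$ samples that lie in a $K$-point set of $\U(C_1,\dots,C_m)$. We must bound $p=\PP[L_S\le\alpha S]$.

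Let $\nu\sim\Poi(\Lambda)$ be independent of the samples. We claim that, for every $z\in(0,1)$,
\begin{equation}\label{eq:gamma}
W:=(1-z)\Lambda\epsilon+L_\nu\log z\preceq\Gamma_m .
\end{equation}
The counts of the first $\nu$ samples at the points of $[H]$ are independent $\Poi(\Lambda/H)$ variables. Add unused points with independent counts of the same law until there are at least $mK$ points. Apply Lemma \ref{lem:cmp}(a) with $\psi(j,k)=(1-z)\Lambda j/H+k\log z$.

For disjoint lists, $\psi$ is additive over the lists. Hence $\Psi$ is at most a sum of $m$ independent maxima, one over the prefixes of each list. Along a list, $e^\psi$ is a nonnegative martingale starting at one. By the maximal inequality, each maximum of $\psi$ exceeds $w\ge0$ with probability at most $e^{-w}$. This proves (\ref{eq:gamma}).

We also use two elementary facts. First, $S$ is a median of $\Poi(S)$ \cite{choi}. Second,
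\begin{equation}\label{eq:int}
r=\int_\alpha^\epsilon\frac{v-\alpha}{v(1-v)}\,dv,\qquad
\epsilon\,\phi(\alpha/\epsilon)=\int_\alpha^\epsilon\frac{v-\alpha}{v}\,dv\in[(1-\epsilon)r,\ r].
\end{equation}

To prove (\ref{eq:b2}), take $\Lambda=S$ and $z=\alpha/\epsilon$. The event $\{L_S\le\alpha S,\ \nu\le S\}$ has probability at least $p/2$. On it, $L_\nu\le\alpha S$ and so $W\ge S\epsilon\phi(\alpha/\epsilon)$. Now apply (\ref{eq:gamma}) and (\ref{eq:int}).

To prove (\ref{eq:b1}), take
\[
\omega=\frac{1-\epsilon}{1-\alpha},\qquad z=\frac{\alpha\omega}{\epsilon},\qquad\Lambda=\frac S\omega .
\]
Then $1-\epsilon+\epsilon z=\omega$, $(1-z)\Lambda\epsilon=\Lambda-S$ and $\alpha\log z-\log\omega=r$. Put $w_0=\Lambda-S+\alpha S\log z$. It vanishes at $\epsilon=\alpha$, and differentiation in $\epsilon$ gives
\[
w_0=S\int_\alpha^\epsilon\frac{v-\alpha}{v(1-v)^2}\,dv\in\Big[0,\frac{rS}{1-\epsilon}\Big].
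\]
On the event $\{L_S\le\alpha S,\ \nu\ge S\}$, choose a set attaining $L_S$, using only the first $S$ samples. Let $B$ be the number of the next $\nu-S$ samples in this set. Conditionally, $B\sim\mathrm{Bin}(\nu-S,\epsilon)$. Moreover, $\min(W,w_0)\ge w_0+B\log z$. Therefore
\begin{align*}
\E e^{\min(W,w_0)}&\ge p\,e^{w_0}\sum_{j\ge S}e^{-\Lambda}\frac{\Lambda^j}{j!}\,\omega^{j-S}\\
&=p\,e^{w_0+S-\Lambda}\omega^{-S}\,\PP[\Poi(S)\ge S]\ \ge\ \frac p2\,e^{rS}.
\end{align*}
By (\ref{eq:gamma}), the left side is at most
\[
\E e^{\min(\Gamma_m,w_0)}=\frac{w_0^m}{m!}+e^{w_0}\,\PP[\Gamma_m>w_0]=\sum_{j=0}^m\frac{w_0^j}{j!}.
\]
This proves (\ref{eq:b1}). \qed

\subsection{A random walk lemma}

The lower bound compares a threshold chosen after seeing a Poisson process with one chosen independently of it. The number of points below an independent threshold is \textit{mixed Poisson}: it is distributed as $\Poi(Y)$ for some random $Y\ge0$. The next lemma shows that the most damaging data-dependent threshold also yields a mixed Poisson count.

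Let $\mathsf P$ be the law of a sequence $E=(E_0,E_1,\dots)$ of independent standard exponentials. Put $G_0=0$ and $G_j=E_0+\dots+E_{j-1}$.

\begin{lemma}\label{lem:walk}
For $\tau\in(0,1)$ and $u\ge1$, there are a law $\mathsf Q$ with $I(\mathsf Q,\mathsf P)=u-1-\log u$ and a function $N=N(E)$ that is mixed Poisson under $\mathsf Q$, such that
\[
\E_{\mathsf Q}N=\frac{\tau u}{\phi(\tau)},\qquad \E_{\mathsf Q}G_{N+1}=\frac u{\phi(\tau)} .
\]
\end{lemma}

\begin{proof}
Put $\theta=1-\tau$ and $\lambda=-\log(1-\theta)/\theta>1$. The maximum $M=\max_{j\ge0}(G_{j+1}-\lambda j)$ is almost surely attained at a unique index, which we call $N$.

Let $\Pi$ be the Poisson counting process with arrival times $G_1,G_2,\dots$, so that $M=\sup_{t\ge0}(t-\lambda\Pi(t))$. The martingale $e^{\theta(t-\lambda\Pi(t))}$ starts at one, has no upward jumps and tends to zero. By optional stopping, $M$ is exponential with rate $\theta$ under $\mathsf P$.

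Set $s=\theta(1-1/u)$ and $d\mathsf Q/d\mathsf P=e^{sM}/u$. Under $\mathsf Q$, the variable $M$ is exponential with mean $u/\theta$. This gives the stated relative entropy.

To compute the means, hold $s$ fixed and differentiate
\[
\E_{\mathsf P}\int_0^Me^{sv}\,dv=\frac1{\theta-s}
\]
with respect to $\lambda$. The inner integral is convex in $\lambda$, with almost sure derivative $-Ne^{sM}$. Its difference quotients are monotone, which justifies differentiating under the expectation. Since $d\lambda/d\theta=\phi(\tau)/(\tau\theta^2)$, we obtain $\E_{\mathsf P}[Ne^{sM}]=u^2\tau/\phi(\tau)$. This is the first mean. The second follows from $G_{N+1}=M+\lambda N$.

For the mixed Poisson property, let $R_j=\sum_{i=1}^j(E_i-\lambda)$. Then $M=E_0+R_N$, with $E_0$ independent of the walk. We use the Spitzer--Baxter identity \cite[Ch.~XVIII]{feller} in the following form. For a random walk with continuous steps and negative drift, the time and height $(N,R_N)$ of the maximum are jointly compound Poisson, with intensity $j^{-1}\mathsf P[R_j\in dv]$ on $\{j\ge1,\ v>0\}$. Tilting by $e^{sR_N}$ multiplies this intensity by $e^{sv}$. Hence, for $z\in[0,1]$,
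\[
\E_{\mathsf Q}z^N=\exp\sum_{j\ge1}\pi_j(z^j-1),\qquad \pi_j=\frac1j\,\E_{\mathsf P}\big[e^{sR_j};R_j>0\big].
\]
The sum $\sum_j\pi_j$ is finite because $\E_{\mathsf P}e^{sR_N}<\infty$. Inserting the gamma density gives
\[
\pi_j=\frac{j^j}{j!}\int_\lambda^\infty\big(ve^{-v+s(v-\lambda)}\big)^j\,\frac{dv}v .
\]

The numbers $j^j$ are the moments of a positive random variable $\zeta$. Indeed, for $t\ge0$,
\[
t\log t=\int_0^\infty\big(e^{-tx}-1+t(1-e^{-x})\big)\frac{dx}{x^2},
\]
since both sides vanish at $0$ and $1$ and have second derivative $1/t$. By the L\'evy--Khintchine formula, the right side equals $\log\E\zeta^t$, where $\log\zeta$ has a classical $1$-stable law with only negative jumps.

Let $\mu$ be the image of the product of the law of $\zeta$ and the measure $dv/v$ on $(\lambda,\infty)$ under the map $(\zeta,v)\mapsto\zeta ve^{-v+s(v-\lambda)}$. Then $\pi_j=\int y^j\mu(dy)/j!$, and so
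\[
\int(1-e^{-y})\,e^y\mu(dy)=\sum_{j\ge1}\pi_j<\infty .
\]
Thus $e^y\mu(dy)$ is the L\'evy measure of a nonnegative infinitely divisible variable $Y$ without drift. It satisfies
\[
\E e^{-(1-z)Y}=\exp\int(e^{zy}-e^y)\,\mu(dy)=\E_{\mathsf Q}z^N .
\]
The left side is the generating function of $\Poi(Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

Taking $g=\|\cdot-X\|$ shows that $\alpha$-efficiency is equivalent to
\begin{equation}\label{eq:eff}
\PP[X\in\F]\ge1/2\quad\text{whenever }V(X)\le\alpha .
\end{equation}
By (\ref{eq:int}), $\kl(\alpha,\epsilon)\sim\epsilon\phi(\tau)$. Passing to subsequences, we may assume that $\log(1/\beta)/m\to b\in[0,\infty]$.

If $b<\infty$, then $m\to\infty$. The law of large numbers and Cram\'er's theorem give $\gamma_{m,\beta}\sim u_bm$, where $u_b\ge1$ solves $u-1-\log u=b$. If $b=\infty$, the relation $\Gamma_1\preceq\Gamma_m$ and the Chernoff bound give $\gamma_{m,\beta}\sim\log(1/\beta)$. In both cases, $\gamma_{m,\beta/2}\sim\gamma_{m,\beta}\to\infty$.

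\subsubsection{Upper bound}
Fix $\delta>0$, and take $S=\lceil(1+\delta)\gamma_{m,\beta}/(\epsilon\phi(\tau))\rceil$ and $q=\lceil\alpha S\rceil$. The distribution $\mathrm{Bin}(S,\alpha)$ has a median at most $q$ \cite{kaas}, so $\F_q$ satisfies (\ref{eq:eff}). Since $q/(S\epsilon)\to\tau$, bound (\ref{eq:b2}) at level $q/S$ shows that $\F_q$ is eventually $(\epsilon,\beta)$-safe. The corresponding radius is $\kl(q/S,\epsilon)\sim(1+\delta)\gamma_{m,\beta}/S$. Now let $\delta\to0$ sufficiently slowly.

\subsubsection{Lower bound for $b=\infty$}
Suppose that, for some fixed $\delta>0$, safe and efficient reformulations exist along a subsequence with $S\,\kl(\alpha,\epsilon)\le(1-2\delta)\log(1/\beta)$. Let $P_v$ put mass $v$ at $e_1$ and the rest at $0$.

The event $\{0\in\F\}$ has probability at least $1/2$ under $P_\alpha$. It has probability at most $\beta$ under $P_v$ for every $v>\epsilon$, and hence, by continuity, under $P_\epsilon$. Under $P_\alpha$, the log-likelihood ratio of the sample against $P_\epsilon$ has mean $S\,\kl(\alpha,\epsilon)$ and variance $O(S\epsilon)=O(\log(1/\beta))$. By Chebyshev's inequality, it is at most $(1-\delta)\log(1/\beta)$ with probability $1-o(1)$. A change of measure gives $\beta\ge(1/2-o(1))\beta^{1-\delta}$. This is impossible because $\beta\to0$.

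\subsubsection{Lower bound for $b<\infty$}
Suppose that safe and efficient reformulations exist along a subsequence with $S\epsilon/m\le t_0<u_b/\phi(\tau)$. If $b=0$, let $u=1$. If $b>0$, let $u\in(1,u_b)$ be close to $u_b$. Then we can fix $\tau'<\tau$ close to $\tau$ and a number $t$ such that
\begin{equation}\label{eq:t}
\max\Big\{t_0,\ \frac{\tau'u}{\tau\phi(\tau')}\Big\}<t<\frac u{\phi(\tau')} .
\end{equation}
Take $\mathsf Q$, $N$ and the mixing variable $Y$ from Lemma \ref{lem:walk}, applied to $(\tau',u)$. Put $\rho=t/\epsilon$ and $\Lambda=m\rho$. Note that $\rho\to\infty$.

Give the reformulation a $\Poi(\Lambda)$ number of samples. It uses $S$ of them, chosen and ordered at random, and returns the empty set if there are too few. It remains safe. Since $t>t_0$, it satisfies (\ref{eq:eff}) with $1/2-o(1)$ in place of $1/2$, uniformly in $\PP_0$ and $X$.

\textit{Step 1: two experiments with the same order pattern.} Each experiment places sample points and one threshold on each of $m$ copies of $[0,\rho]$. The copies are independent, so we describe one.

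In experiment A, the sample points form a unit-rate Poisson process. The threshold is $y^A=\min(Y,\rho)$, with $Y$ independent of the process. Let $\nu$ be the number of points, and let $J$ be the number below $y^A$.

Given $Y=y\le\rho$ and $J=j$, the total $\nu$ is distributed as $j+\Poi(\rho-y)$. For fixed $y$ and $j$, its total variation distance from $\Poi(\rho)$ tends to zero. By dominated convergence, the law of $(J,\nu)$ is within $o(1)$ of the product of the $\mathsf Q$-law of $N$ and $\Poi(\rho)$. Using a maximal coupling conditionally on $\nu$, we can therefore construct $E\sim\mathsf Q$ that is independent of $\nu$ and satisfies $\PP[N(E)\ne J]\to0$.

In experiment B, the sample points and the threshold are
\[
\frac{\rho G_j}{G_{\nu+1}}\quad(j\in[\nu]),\qquad\qquad y^B=\frac{\rho G_{J+1}-E_J}{G_{\nu+1}} .
\]
For $\rho>1$, exactly $J$ of the $\nu$ points lie below $y^B$. The two experiments thus share the \textit{pattern} $(\nu_i,J_i)_{i\in[m]}$. If $E$ had law $\mathsf P$ instead of $\mathsf Q$, the sample points of B would form a unit-rate Poisson process.

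Since $\mathsf Q\ll\mathsf P$, we have $G_{\nu+1}/\rho\to1$ in probability. Hence $y^B-G_{N+1}\to0$ in probability. By (\ref{eq:t}), $\E Y=\E_{\mathsf Q}N<\tau t$ and $\E_{\mathsf Q}G_{N+1}>t$. Apply the law of large numbers to the $Y_i$, and Chebyshev's inequality to the $y_i^B$ truncated at a large constant. With probability $1-o(1)$, this gives
\begin{equation}\label{eq:sums}
\frac1\Lambda\sum_{i=1}^my_i^A\le\alpha,\qquad\frac1\Lambda\sum_{i=1}^my_i^B>\epsilon .
\end{equation}

\textit{Step 2: a distribution for which only the pattern matters.} For each term of the sequence, cut $[0,\rho]$ into $H$ equal cells. Choose $H$ so large that both of the following hold with probability $1-o(1)$:
\begin{itemize}
\item in each experiment and each copy, the sample points and the threshold lie in distinct cells;
\item (\ref{eq:sums}) remains true when every threshold is rounded down to the left end of its cell.
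\end{itemize}

For each of the finitely many patterns with all $\nu_i<H$, color the subsets of $\{1,\frac12,\frac13,\dots\}$ of size $\sum_i(\nu_i+1)$ as follows. List the subset in decreasing order and cut it into consecutive groups of sizes $\nu_1+1,\dots,\nu_m+1$. Let $X_i$ be entry $J_i+1$ of group $i$, and turn every other entry $w$ of that group into a sample $we_i$. The color is the probability that $X\in\F$ given these samples, rounded down to a multiple of $1/m$.

By Ramsey's theorem, there is an infinite set on which each of these colorings is constant. Choose $mH$ of its elements,
\[
w_{1,1}>\dots>w_{1,H}>w_{2,1}>\dots>w_{m,H},
\]
and let $\PP_0$ be uniform on the points $w_{i,l}e_i$. Encode a sample point in cell $l$ of copy $i$ as $w_{i,l}e_i$, and a threshold in that cell as $X_i=w_{i,l}$. Unit-rate Poisson processes then become a $\Poi(\Lambda)$ sample from $\PP_0$. The violation probability $V(X)$ is the sum of the rounded thresholds divided by $\Lambda$. Write $X^A$ and $X^B$ for the decisions encoded in the two experiments.

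\textit{Step 3: the contradiction.} In experiment A, the decision is independent of the sample, and $V(X^A)\le\alpha$ with probability $1-o(1)$. Efficiency gives $\PP[X^A\in\F]\ge1/2-o(1)$.

When the cells are distinct, the conditional acceptance probabilities in A and B differ by at most $1/m$, because the patterns agree. Hence $\PP[X^B\in\F]\ge1/2-o(1)$ in experiment B. Also, $V(X^B)>\epsilon$ with probability $1-o(1)$. Let $\mathcal E$ be the event that $\F$ contains a point of the finite grid $\prod_i\{w_{i,1},\dots,w_{i,H}\}$ with $V>\epsilon$. We conclude that $\mathcal E$ has probability at least $1/2-o(1)$ in experiment B.

The event $\mathcal E$ depends only on the $m$ pairs $(\nu,E)$ and on the seed. If each $E$ is given law $\mathsf P$, the data are a Poisson sample from $\PP_0$, and safety bounds the probability of $\mathcal E$ by $\beta$.

If $b=0$, then $\mathsf Q=\mathsf P$ and so $\beta\ge1/2-o(1)$. This contradicts $\beta\le1/4$.

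If $b>0$, the law of large numbers shows that the log-likelihood ratio of $\mathsf Q^m$ to $\mathsf P^m$ is $m(u-1-\log u)+o(m)$ with probability $1-o(1)$ under $\mathsf Q^m$. A change of measure gives
\[
\beta\ge\exp\big[-m(u-1-\log u)-o(m)\big].
\]
Thus $b\le u-1-\log u$, which contradicts $1<u<u_b$. \qed

\end{document}
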